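# Fast Rates from One Bit per Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax regret of online exp-concave optimization when the learner receives only $B$ bits about each loss function. With unrestricted feedback, the regret after $T$ rounds in dimension $d$ is of order $d\ln T$, whereas standard gradient compression only guarantees a $\sqrt T$ rate. We show that, once $T$ exceeds a polynomial in $d$, the optimal regret is of order $d^2\ln T/\kappa$, where $\kappa=\min\{d,\log_2(1+2^B/\log_2T)\}$. Thus a single bit per round gives regret of order $d^2\ln^2T$, and the second logarithm disappears only when $B$ reaches $\log_2\log_2T-O(1)$. Our protocol is efficient, and its guarantee holds with high probability against adaptive adversaries. We also show that the minimax excess risk of bounded, distribution-free linear regression with $B$ bits per example is of order $d^2/(\kappa T)$. The upper bounds rest on a one-step exponential inequality for a Gaussian posterior that is widened in proportion to the squared scale of each message received.

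## 1 Introduction

In many learning problems, each example stays with its owner, who can send only a short message to the learner [23, 24]. The cost of this restriction is well understood for convex and for strongly convex Lipschitz losses. Compressing a gradient to $B\le d$ bits multiplies the bound on its second moment by about $d/B$, and the resulting rates for gradient descent are essentially optimal [1, 3, 17]. The third classical family is that of *exp-concave* losses, which includes the squared and logistic losses on bounded domains. Here the Online Newton Step (ONS) of Hazan, Agarwal and Kale [11] has regret $O(d\ln T)$, however badly conditioned the data are. To our knowledge, it has been open whether such a fast rate survives compression. We know of no $o(\sqrt T)$ bound for this family with a number of bits independent of $T$.

The difficulty is that an exp-concave loss is only guaranteed to be curved in the direction of its gradient $g$. ONS records this curvature by accumulating the matrices $gg^\top$. If it is given an unbiased compressed gradient $\hat g$, it accumulates $gg^\top+\operatorname{Cov}(\hat g)$ on average, and so relies on curvature that the losses need not have. Compressed Newton methods such as [22] correct their errors by returning repeatedly to the same loss functions. This is impossible when each loss is seen once.

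In this paper, we settle the question for every $B\ge1$ (Theorems 2 and 4). The answer involves an *effective number of bits*,
$$
\kappa:=\min\left\{d,\ \log_2\Big(1+\frac{2^B}{\log_2T}\Big)\right\}, \tag{1}
$$
and the price of compression is a factor $d/\kappa$ in the regret. Informally, the first $\log_2\log_2T$ bits are spent on the length of the gradient in the learner's current geometry, and the rest on its direction. The first cost does not arise for strongly convex Lipschitz losses.

Our protocol builds on the view of ONS as exponential weights with a Gaussian posterior [13]. Unbiased Gaussian estimates of curvature have been used in bandit convex optimization [6, 9, 14], where the regret is of order $\sqrt T$. We compensate for estimation noise by widening the posterior, which is related to the bias in Exp3.P [5] and to increasing learning rates [15]. The analysis chains one-step exponential inequalities and then changes measure, with a correction given by an observed square. This technique is used by Mhammedi, Grünwald and Guedj [18] to prove generalization bounds. Fast rates under limited feedback are also known for strongly convex losses with two function values per round [2, 25], and for finitely many experts with exp-concave losses [21]. Those learners observe real numbers.

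A further contribution is the exact rate for linear regression under the same constraint (Theorems 3 and 4). Unlike earlier bounds for distributed regression [24], ours involves no eigenvalue of the design. Our lower bound follows the Fisher information method of Barnes, Han and Özgür [7]. That quantization can cost a logarithmic factor when information is spread over many scales was shown for binary-input channels by Bhatt et al. [8], and for binary testing by Pensia, Jog and Loh [19]. We determine how this effect combines with the dimension.

**Contents.** Section 2 describes the model and summarizes the rates. Section 3 states the bounds in full, and Section 4 presents the protocol. Section 5 proves the key inequality (Lemma 8) and the regret bound. The regression bound and the lower bounds are proved in the appendix.

## 2 Problem Setting, Background, and Summary of the Rates

**Setting and Notation.** Let $\mathcal K\subset\mathbb R^d$ be a compact convex set of diameter at most $D$, and let $T\ge2$ and $B\ge1$ be integers. A loss $f:\mathcal K\to\mathbb R$ is *admissible* if it is $G$-Lipschitz and $e^{-\alpha f}$ is concave. The learner knows $\mathcal K,\alpha,G,T$ and $B$. Round $t=1,\dots,T$ proceeds as follows.

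1. The learner announces $x_t\in\mathcal K$.
2. An adversary, who sees $x_t$ and everything that happened in earlier rounds, gives an admissible loss $f_t$ to a new user.
3. The learner, possibly using fresh randomness, announces an *encoder*, that is, a randomized map from losses to $\{1,\dots,2^B\}$.
4. The user applies the encoder to $f_t$ and sends the result.

The messages are the learner's only information about the losses. As usual, communication from the learner to the users is free. The regret is
$$
\operatorname{Reg}_T:=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal K}\sum_{t=1}^Tf_t(x).
$$

In the *regression problem*, the users hold i.i.d. pairs $(X_t,Y_t)$ from an unknown distribution with $\|X\|\le1$ and $|Y|\le1$, and the encoders act on these pairs. After $T$ rounds the learner outputs $\hat x\in\mathbb R^d$. Its excess risk is
$$
\mathcal E(\hat x):=\operatorname{Risk}(\hat x)-\min_{\|x\|\le1}\operatorname{Risk}(x),\qquad\text{where }\ \operatorname{Risk}(x):=\mathbb E(\langle X,x\rangle-Y)^2 .
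$$

We write $\mathbb B(r)$ for the centered Euclidean ball of radius $r$, and $\|\cdot\|_F$ for the Frobenius norm. Gaussian distributions are identified with their densities. The letters $c$ and $C$ denote positive universal constants, which we have not optimized.

**Comparing Bounds.** Two baselines are available. Compressed gradient descent has expected regret of order $GD\sqrt{dT/\min\{d,B\}}$. Alternatively, one can send every coordinate of the gradient to inverse-polynomial precision and run ONS. This gives logarithmic regret but takes on the order of $d\ln(dT)$ bits per round. The following consequence of Theorems 2–4 gives the optimal trade-off.

**Corollary 1.** *Let $\alpha=G=1$, let $\mathcal K$ be a ball of diameter $1$, and let $T\ge\max\{2,d^4\}$. Up to universal constant factors, the minimax expected regret is $d^2\ln T/\kappa$, and the minimax expected excess risk in the regression problem is $d^2/(\kappa T)$.*

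| Bits per round | Regret | Excess risk |
|---|---|---|
| $1\le B\le\log_2\log_2T$ | $2^{-B}d^2\ln^2T$ | $2^{-B}d^2(\ln T)/T$ |
| $2\log_2\log_2T\le B\le d$ | $(d^2/B)\ln T$ | $d^2/(BT)$ |
| $B\ge d+\log_2\log_2T$ | $d\ln T$ | $d/T$ |

In particular, no fixed number of bits per example achieves the parametric rate $1/T$ in distribution-free regression, even when $d=1$.

## 3 Main Bounds

**Theorem 2. [Main Theorem]** *There is a $B$-bit protocol such that, for every adversary and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\operatorname{Reg}_T\le C\Big(\frac1\alpha+GD\Big)\frac d\kappa\Big(d\ln T+\ln\frac1\delta\Big).
$$

The protocol does not depend on $\delta$, so integrating the tail gives a bound in expectation. A round requires one subgradient, a constant number of $d\times d$ matrix products and eigendecompositions, a scalar root search, and one projection onto $\mathcal K$ of the kind used by ONS.

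**Informed Restarts.** Averaging the iterates in Theorem 2 would give excess risk $O(d^2\ln T/(\kappa T))$ in regression. We remove the logarithm by working in epochs of doubling length, as in [12]. Each epoch starts from a prior learned on the preceding one, as is done in PAC-Bayesian analysis [4, 18].

**Theorem 3. [Regression]** *There is a $B$-bit protocol for the regression problem with $\|\hat x\|\le1$ and $\mathbb E\,\mathcal E(\hat x)\le Cd^2/(\kappa T)$ for every distribution.*

**Optimality.** The lower bounds apply to all encoders, including those that use more than a gradient. The hard instances are i.i.d., well-specified least-squares problems with a known covariate distribution.

**Theorem 4. [Lower Bounds]** *Consider any $B$-bit protocol.*

*(a) Let $\mathcal K=\mathbb B(D/2)$, $\rho:=\min\{1,\alpha GD\}$ and $T\ge\max\{2,(d/\rho)^4\}$. Then some i.i.d. sequence of admissible losses has $\mathbb E\operatorname{Reg}_T\ge c\,d^2\ln T/(\alpha\kappa)$.*

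*(b) If $T\ge\max\{2,d^4\}$, then some distribution in the regression problem has $\mathbb E\,\mathcal E(\hat x)\ge c\,d^2/(\kappa T)$.*

For these horizons, the regret bounds match in all parameters whenever $\alpha GD=O(1)$.

## 4 The Protocol and Its Motivation

**Normalization.** In Sections 4 and 5 and Appendix A, we assume that $0\in\mathcal K\subseteq\mathbb B(1/4)$, and we put $\mathcal U:=\mathbb B(1/2)$. After seeing $x_t$, user $t$ forms vectors $a_t$ and $g_t=\chi_ta_t$, with $\|a_t\|\le1$ and $|\chi_t|\le1$. These define the surrogate loss
$$
\ell_t(u):=\langle g_t,u-x_t\rangle+\tfrac14\langle a_t,u-x_t\rangle^2 . \tag{2}
$$
The proofs of Theorems 2 and 3 reduce both problems to this form by rescaling.

**Parameters.** Let $L:=1+\lceil\frac12\log_2T\rceil$, and call $1,\frac12,\dots,2^{1-L}$ the *levels*. With $n_0:=(2^B-1)/L$, set
$$
k:=\min\{d,\max\{1,\lfloor\log_2n_0\rfloor\}\},\qquad q:=\min\{1,n_02^{-k}\},
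$$
$$
\varepsilon:=\frac{10^{-5}}d,\qquad \eta_0:=\frac{k\varepsilon}{\sqrt{2\pi}},\qquad \eta:=\frac{q\eta_0}2 .
$$
If $n_0\ge2$, then $q=1$ and $\log_2(1+n_0)\le3\lfloor\log_2n_0\rfloor$. Otherwise $qk=n_0/2$. In both cases $qk\ge\frac13\min\{d,\log_2(1+n_0)\}$. Since $n_0\ge2^B/(6\log_2T)$, concavity gives $qk\ge\kappa/18$, and hence
$$
\eta\ge c\,\kappa/d. \tag{3}
$$

**State.** The learner maintains a Gaussian $p_t=\mathcal N(x_t,\Sigma_t)$ with $x_t\in\mathcal K$, $\Sigma_t\succ0$ and $\operatorname{tr}\Sigma_t\le1$. It starts from $p_1=\mathcal N(0,I/d)$ and always plays the mean. We describe one round and omit the index $t$.

**Encoding.** The learner draws independent vectors $\xi_1,\dots,\xi_k\sim\mathcal N(0,I)$. It tosses a fair coin to choose between a *slope round* and a *curvature round*, which use the following quantities.

| Round | $w$ | $s$ | $\varphi(y)$ |
|---|---|---|---|
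| slope | $\Sigma^{1/2}g$ | $\lVert w\rVert$ | $\mathbf 1\{y>0\}$ |
| curvature | $\Sigma^{1/4}a$ | $\lVert w\rVert^2$ | $\frac{\sqrt e}{16}\mathbf 1\{-1\le y\le1\}$ |

In both cases $s\le1$. Let $\lambda$ be the smallest level that is at least $s$. Independently for each $i\le k$, the user draws a *mark* $b_i\in\{0,1\}$ with
$$
\mathbb P(b_i=1\mid\xi_i)=\frac s\lambda\,\varphi\Big(\frac{\langle w,\xi_i\rangle}{\|w\|}\Big),
$$
taking $b_i=0$ if $w=0$.

The *report* $(\lambda,b_1,\dots,b_k)$ has $L2^k$ possible values, which we arrange in a cycle. As part of the encoder, the learner announces an independent, uniformly random window of $\min\{2^B-1,L2^k\}$ consecutive values. If the report lies in the window, the user sends its position there. Otherwise the user sends a blank symbol. This takes $B$ bits. The report is delivered with probability $q$, independently of the coin, the $\xi_i$ and the marks.

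**Decoding.** After a blank symbol, set $\tilde p:=p$. Otherwise let $\tau:=\varepsilon\lambda$ and $\nu:=16k\tau^2$. In a slope round, set
$$
\zeta:=\tau\sum_{i=1}^kb_i\xi_i,\qquad \tilde p:=\mathcal N\big(x-\Sigma^{1/2}\zeta,\ (1+\nu)\Sigma\big). \tag{4}
$$
In a curvature round, set
$$
\Delta:=\tau\sum_{i=1}^kb_i\,\Sigma^{1/4}(I-\xi_i\xi_i^\top)\Sigma^{1/4},\qquad
\tilde p:=\mathcal N\Big(x,\ \Sigma^{1/2}\big((1-\nu)I+2\Delta\big)^{-1}\Sigma^{1/2}\Big), \tag{5}
$$
unless $\|\Delta\|_F>1/8$, in which case set $\tilde p:=p$.

**Projection.** Write $\tilde p=\mathcal N(\tilde x,\tilde\Sigma)$. The next state is
$$
\Pi(\tilde p):=\mathcal N\big(x^+,(\tilde\Sigma^{-1}+\mu I)^{-1}\big).
$$
Here $x^+$ minimizes $\|\tilde\Sigma^{-1/2}(u-\tilde x)\|$ over $u\in\mathcal K$, and $\mu\ge0$ is the smallest number for which the new covariance has trace at most $1$.

**Why the Fourth Root.** For $u\in\mathcal U$, let $z=\Sigma^{-1/2}(u-x)$. Widening by $\nu$ raises the exponent of the density at $u$ by about $\nu\|z\|^2/2$. It can therefore pay for noise whose variance is quadratic in $\|z\|$. The natural curvature estimate, based on $\Sigma^{1/2}a$, has variance of order $\|z\|^4$. With $\Sigma^{1/4}a$, the variance is instead proportional to $\|\Sigma^{-1/4}(u-x)\|^4\le\|z\|^2$.

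**Why a Slab.** In a curvature round, the user marks vectors that are nearly *orthogonal* to $w$. Each mark then contributes $I-\xi_i\xi_i^\top$, which is bounded from above. This one-sided bound keeps the relevant exponential moment finite however large $\|z\|$ is.

## 5 Detailed Analysis

We first collect three tools, then prove the key lemma, and finally deduce Theorem 2. The first tool is the standard combination of a chain rule and a PAC-Bayesian change of measure [16, 18].

**Proposition 5. [Chain Rule and Change of Measure]** *Let $(Z_t(u))_{u\in\mathcal U}$, $t\le T$, be random continuous functions adapted to a filtration $(\mathcal F_t)$, with $\mathbb E[e^{Z_t(u)}\mid\mathcal F_{t-1}]\le1$ for all $t$ and $u$. Let $P$ be a fixed distribution on $\mathcal U$. With probability at least $1-\delta$, all distributions $Q$ on $\mathcal U$ satisfy*
$$
\sum_{t=1}^T\mathbb E_{u\sim Q}Z_t(u)\le\operatorname{KL}(Q\|P)+\ln\tfrac1\delta .
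$$

**Proof.** By the tower rule and Tonelli's theorem, $M:=\mathbb E_{u\sim P}\exp\sum_tZ_t(u)$ has expectation at most $1$. Hence $M\le1/\delta$ with probability at least $1-\delta$. By the Donsker–Varadhan inequality, the left-hand side is at most $\operatorname{KL}(Q\|P)+\ln M$. ∎

**Proposition 6. [Projection Is Free]** *If $Q$ is supported on $\mathcal U$ and has its mean in $\mathcal K$, then $\mathbb E_Q\ln\Pi(\tilde p)\ge\mathbb E_Q\ln\tilde p$ for every nondegenerate Gaussian $\tilde p$.*

**Proof.** Let $\bar u$ be the mean of $Q$. As a function of $y$, the quantity $\mathbb E_Q\ln\mathcal N(y,\tilde\Sigma)$ is a constant minus $\frac12\|\tilde\Sigma^{-1/2}(\bar u-y)\|^2$. Since $\bar u\in\mathcal K$, it does not decrease when $y=\tilde x$ is replaced by $x^+$.

Next, the derivative in $\mu'$ of the log-density of $\mathcal N(x^+,(\tilde\Sigma^{-1}+\mu'I)^{-1})$ at $u\in\mathcal U$ is
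$$
\tfrac12\big(\operatorname{tr}\big[(\tilde\Sigma^{-1}+\mu'I)^{-1}\big]-\|u-x^+\|^2\big).
$$
This is nonnegative for $0\le\mu'<\mu$, because the trace then exceeds $1$. ∎

**Proposition 7. [Moments of the Report]** *Let $\sigma:=\|\Sigma^{1/2}a\|\le1$. In both types of round, $\lambda^2\le4\sigma^2+1/T$. Moreover, in slope and curvature rounds respectively,*
$$
\mathbb E\zeta=\eta_0\Sigma^{1/2}g,\qquad\qquad \mathbb E\Delta=\frac{\eta_0}8\Sigma^{1/2}aa^\top\Sigma^{1/2}\quad\text{and}\quad\mathbb E\|\Delta\|_F^2\le\frac{d\nu}4 .
$$

**Proof.** We have $s\le\sigma$ in both cases. In a curvature round, this is because $s=\langle a,\Sigma^{1/2}a\rangle$. The first claim then follows from $\lambda\le\max\{2s,T^{-1/2}\}$.

The remaining claims are trivial if $w=0$. Otherwise, split $\xi_i$ into its coordinate $N\sim\mathcal N(0,1)$ along $w$ and an independent orthogonal part. In a slope round, $\mathbb E[N\varphi(N)]=1/\sqrt{2\pi}$, so
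$$
\lambda\,\mathbb E[b_i\xi_i]=w/\sqrt{2\pi}.
$$
In a curvature round, the identity $\int_{-1}^1(1-y^2)e^{-y^2/2}\,dy=2/\sqrt e$ gives $\mathbb E[(1-N^2)\varphi(N)]=1/(8\sqrt{2\pi})$, so
$$
\lambda\,\mathbb E[b_i(I-\xi_i\xi_i^\top)]=ww^\top/(8\sqrt{2\pi}).
$$
This yields both means.

Finally, using $\operatorname{tr}\Sigma\le1$ and Cauchy–Schwarz,
$$
\mathbb E\|\Sigma^{1/4}(I-\xi_i\xi_i^\top)\Sigma^{1/4}\|_F^2=(\operatorname{tr}\Sigma^{1/2})^2+\operatorname{tr}\Sigma\le d+1 .
$$
In a curvature round we also have $\sigma^2=\|\Sigma^{1/4}w\|^2\le s\le\lambda$, so $\|\mathbb E\Delta\|_F\le k\tau$. The $k\le d$ summands of $\Delta$ are independent, and hence $\mathbb E\|\Delta\|_F^2\le k\tau^2(d+1+k)\le d\nu/4$. ∎

The next lemma shows that one compressed update is as good, at every point of $\mathcal U$, as an exact exponential-weights step with learning rate $\eta$.

**Lemma 8. [Key Result: One Compressed Update]** *Fix a state $p=\mathcal N(x,\Sigma)$ and vectors $a,g$ as in Section 4, and let $\ell$ be as in (2). For every $u\in\mathcal U$,*
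$$
\mathbb E\left[\frac{p(u)}{\tilde p(u)}\right]\le\exp\left(\eta\Big(\ell(u)-\frac{a^\top\Sigma a}{16}+\frac1T\Big)\right),
$$
*where the expectation is over all the randomness of the round.*

**Proof.** Let $v:=u-x$ and $z:=\Sigma^{-1/2}v$, and note that $\|v\|\le1$. Note also that $\eta_0\le10^{-5}$, $\tau\le10^{-5}$ and $d\nu\le10^{-8}$.

We will use the following symmetrization bound. If $W$ is integrable and $W'$ is an independent copy, then Jensen's inequality and the convexity of $\cosh$ give
$$
\mathbb Ee^{W-\mathbb EW}\le\mathbb E\cosh(W-W')\le\mathbb E\cosh(2W). \tag{6}
$$
In Steps 1 and 2, we condition on the type of the round and on delivery of the report.

*Step 1: slope rounds.* By (4),
$$
\frac{p(u)}{\tilde p(u)}=(1+\nu)^{d/2}\exp\Big(\frac{\|z+\zeta\|^2}{2(1+\nu)}-\frac{\|z\|^2}2\Big).
$$
Let $\bar\zeta:=\mathbb E\zeta$. Applying (6) to each summand of $\zeta$ and using $b_i\in\{0,1\}$, we get, for all $y\in\mathbb R^d$,
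$$
\mathbb Ee^{\langle y,\zeta-\bar\zeta\rangle}\le\prod_{i=1}^k\mathbb E\cosh(2\tau\langle y,\xi_i\rangle)=e^{2k\tau^2\|y\|^2}\le e^{\nu\|y\|^2/2}.
$$
With an independent $W\sim\mathcal N(0,I/(1+\nu))$, it follows that
$$
\mathbb E\exp\frac{\|z+\zeta\|^2}{2(1+\nu)}=\mathbb Ee^{\langle W,z+\zeta\rangle}\le\mathbb Ee^{\langle W,z+\bar\zeta\rangle+\nu\|W\|^2/2}=(1+\nu)^{d/2}e^{\|z+\bar\zeta\|^2/2}.
$$
By Proposition 7, $\langle z,\bar\zeta\rangle=\eta_0\langle g,v\rangle$ and $\|\bar\zeta\|^2\le k^2\tau^2\le d\nu$. Therefore
$$
\mathbb E\frac{p(u)}{\tilde p(u)}\le\exp\big(\eta_0\langle g,v\rangle+2d\nu\big). \tag{7}
$$

*Step 2: curvature rounds.* Let $\Omega$ be the event $\|\Delta\|_F\le1/8$, and put $U:=z^\top\Delta z$ and $V:=-\operatorname{tr}\Delta$. On $\Omega$, the eigenvalues of $2\Delta-\nu I$ lie in $[-\frac12,\frac12]$, where $-\ln(1+y)\le-y+y^2$. So on $\Omega$, (5) gives
$$
\begin{aligned}
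\ln\frac{p(u)}{\tilde p(u)}&=U-\frac\nu2\|z\|^2-\frac12\ln\det(I+2\Delta-\nu I)\\
&\le U-\frac\nu2\|z\|^2+V+4\|\Delta\|_F^2+d\nu .
\end{aligned} \tag{8}
$$
We bound the exponential moments of the three random terms separately.

Let $\bar v:=\Sigma^{-1/4}v$, so that $\|\bar v\|^2=\langle v,z\rangle\le\|z\|$. Then $U$ is the sum of the i.i.d. variables $U_i:=\tau b_i(\|\bar v\|^2-\langle\bar v,\xi_i\rangle^2)$. With $\beta:=4\tau\|\bar v\|^2$, we have
$$
4U_i\le\beta,\qquad\mathbb E(4U_i)^2\le2\beta^2,\qquad\mathbb EU_i\ge0,
$$
where the last inequality comes from Proposition 7. These imply $\mathbb Ee^{4U_i}\le\exp(4\mathbb EU_i+2\beta^2)$. Indeed, if $\beta\le1$, use $e^y\le1+y+y^2$ for $y\le1$. If $\beta>1$, use $e^{4U_i}\le e^\beta$. Multiplying over $i$,
$$
\mathbb Ee^{4U}\le\exp\big(4\mathbb EU+2\nu\|z\|^2\big). \tag{9}
$$

Similarly, $V$ is the sum of the i.i.d. variables $V_i:=\tau b_i(\xi_i^\top\Sigma^{1/2}\xi_i-\operatorname{tr}\Sigma^{1/2})$. A standard normal $N$ satisfies $\mathbb Ee^{y(N^2-1)}\le e^{2y^2}$ for $|y|\le1/4$. Using (6) and diagonalizing $\Sigma$, we get
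$$
\mathbb Ee^{4(V_i-\mathbb EV_i)}\le\mathbb E\cosh\big(8\tau(\xi_i^\top\Sigma^{1/2}\xi_i-\operatorname{tr}\Sigma^{1/2})\big)\le e^{128\tau^2\operatorname{tr}\Sigma}.
$$
Hence
$$
\mathbb Ee^{4V}\le\exp(4\mathbb EV+8\nu). \tag{10}
$$

Lastly, Proposition 7, the bound $e^y\le1+2y$ on $[0,1]$, and Markov's inequality give
$$
\mathbb E\big[e^{8\|\Delta\|_F^2}\mathbf 1_\Omega\big]\le1+4d\nu,\qquad\mathbb P(\Omega^c)\le16d\nu. \tag{11}
$$

Now exponentiate (8) and apply Hölder's inequality with exponents $4,4,2$, using (9)–(11). The terms in $\|z\|^2$ cancel. Off $\Omega$ the density ratio is $1$, and Proposition 7 gives $\mathbb E[U+V]=\frac{\eta_0}8(\langle a,v\rangle^2-\sigma^2)$. We conclude that
$$
\mathbb E\frac{p(u)}{\tilde p(u)}\le\exp\Big(\frac{\eta_0}8\big(\langle a,v\rangle^2-\sigma^2\big)+5d\nu\Big)+16d\nu. \tag{12}
$$

*Step 3: averaging.* The negative term in (12) pays for the widening in both types of round. By Proposition 7, in either type,
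$$
d\nu=16\sqrt{2\pi}\cdot10^{-5}\,\eta_0\lambda^2\le\omega:=\frac{\eta_0}{600}\Big(\sigma^2+\frac1T\Big).
$$
Put $r:=\langle a,v\rangle$, so that $|\langle g,v\rangle|\le|r|\le1$. For $|y|\le0.1$ and $0\le y'\le0.1$, we have $e^{y+y'}\le1+y+y^2+2y'$. Thus the right-hand sides of (7) and (12) are at most, respectively,
$$
1+\eta_0\langle g,v\rangle+\eta_0^2r^2+4\omega\qquad\text{and}\qquad1+\frac{\eta_0}8(r^2-\sigma^2)+\eta_0^2(r^2+\sigma^2)+26\omega .
$$
Since $\frac18+2\eta_0\le\frac14$ and $-\frac18+\eta_0+\frac1{20}\le-\frac1{16}$, their sum is at most
$$
2+\eta_0\Big(\ell(u)-\frac{\sigma^2}{16}+\frac1T\Big).
$$
Each of the two cases occurs with probability $q/2$, and otherwise $\tilde p=p$. The unconditional expectation is therefore at most $1+\eta(\ell(u)-\sigma^2/16+1/T)$, which implies the claim. ∎

**Proof of Theorem 2.** Translate $\mathcal K$ so that it contains $0$, shrink it by the factor $4D$, and multiply the losses by $\gamma:=\min\{\alpha,1/(4GD)\}$. The rescaled losses are $1$-Lipschitz and $1$-exp-concave on a subset of $\mathbb B(1/4)$, and the regret is multiplied by $\gamma$.

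Let $a_t=g_t$ be a subgradient of $f_t$ at $x_t$ of norm at most $1$. One exists because $f_t$ extends to a convex $1$-Lipschitz function on $\mathbb R^d$. Concavity of $e^{-f_t}$ gives $e^{f_t(x_t)-f_t(u)}\le1-\langle g_t,u-x_t\rangle$ for $u\in\mathcal K$. Since $\ln(1+y)\le y-y^2/4$ on $(-1,1]$,
$$
f_t(x_t)-f_t(u)\le-\ell_t(u)\qquad\text{for all }u\in\mathcal K. \tag{13}
$$

Let $\mathcal F_{t-1}$ contain everything up to and including the choice of $f_t$. By Lemma 8, Proposition 5 applies to
$$
Z_t(u):=\ln\frac{p_t(u)}{\tilde p_t(u)}-\eta\Big(\ell_t(u)+\frac1T\Big).
$$
Take $P$ uniform on $\mathcal U$. Let $x^*$ minimize $\sum_tf_t$ over $\mathcal K$, and let $Q$ be uniform on $x^*+\mathbb B(1/(4T))\subseteq\mathcal U$. This data-dependent choice is allowed because Proposition 5 holds for all $Q$ at once.

We have $\operatorname{KL}(Q\|P)=d\ln(2T)$ and $\mathbb E_Q\ell_t\le\ell_t(x^*)+1/T$. The support of $Q$ contains a cube of side $1/(2T\sqrt d)$, so
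$$
\operatorname{KL}(Q\|p_1)\le d\ln(2T\sqrt d)+\frac d2\ln\frac{2\pi}d+\frac d8\le d\ln(6T).
$$
By Proposition 6,
$$
\sum_{t=1}^T\mathbb E_Q\ln\frac{p_t}{\tilde p_t}\ge\sum_{t=1}^T\mathbb E_Q\ln\frac{p_t}{p_{t+1}}=\operatorname{KL}(Q\|p_{T+1})-\operatorname{KL}(Q\|p_1)\ge-d\ln(6T).
$$
Combining these facts with (13), the rescaled regret is, with probability at least $1-\delta$, at most
$$
-\sum_{t=1}^T\ell_t(x^*)\le\frac{2d\ln(6T)+\ln(1/\delta)}\eta+2 .
$$
Dividing by $\gamma$ and using (3) completes the proof. ∎

## 6 Conclusion and Future Work

Fast rates for exp-concave losses survive compression down to a single bit, and the cost is the factor $d/\kappa$ both in online learning and in linear regression. Three cases are not settled here: short horizons, the optimal dependence on $G$ when $\alpha GD$ is large, and the exact excess risk for general exp-concave losses. The second includes portfolio selection, where gradients are unbounded.

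## A Proof of Theorem 3

**Rescaling.** Let $\mathcal K=\mathbb B(1/4)$ and $f_t(u):=\frac14(\langle X_t,u\rangle-Y_t/4)^2$. Its expectation is $F(u)=\operatorname{Risk}(4u)/64$. The vectors $a_t:=X_t$ and $g_t:=\nabla f_t(x_t)$ satisfy the conditions of Section 4, and $\ell_t(u)=f_t(u)-f_t(x_t)$ for all $u\in\mathbb R^d$. Let $x^*$ minimize $F$ over $\mathcal K$, and let $H:=\mathbb EXX^\top\preceq I$.

**The Protocol.** Keep the parameters of Section 4 for horizon $T$. Run epochs $j=0,\dots,J$ of lengths $n_j:=2^j$, where $J$ is the largest integer with $2^{J+1}-1\le T$. Then $n_J\ge T/4$.

Epoch $0$ starts from $p^{(0)}:=\mathcal N(0,I/d)$. After epoch $j$, pick one of its rounds uniformly at random, and let $\mathcal N(x,\Sigma)$ be the state at the start of that round. Start the next epoch from $p^{(j+1)}:=\Pi(\mathcal N(x,4\Sigma))$. The output is $\hat x:=4\bar x$, where $\bar x$ is the average of the points played in epoch $J$.

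**One Epoch.** Define
$$
C_j:=(16dI+\eta n_jH)^{-1},\qquad N_j:=\mathcal N(x^*,C_j),\qquad M_j:=\mathbb E\operatorname{KL}(N_j\|p^{(j)})+2d .
$$
Let $Q_j$ be uniform on the $2d$ points $x^*\pm\sqrt d\,C_j^{1/2}e_i$, where $(e_i)$ is the standard basis. It is supported on $\mathcal U$ and has the same mean and covariance as $N_j$. Hence, for all Gaussians $p$ and $p'$,
$$
\operatorname{KL}(N_j\|p')-\operatorname{KL}(N_j\|p)=\mathbb E_{Q_j}\ln(p/p').
$$
In particular, by Proposition 6, applying $\Pi$ never increases $\operatorname{KL}(N_j\|\cdot)$.

Let $t$ be a round of epoch $j$, and write $p_{t+1}=\Pi(\tilde p_t)$ for the state after it, before any restart. Lemma 8 and Jensen's inequality give
$$
\mathbb E\big[\operatorname{KL}(N_j\|p_{t+1})-\operatorname{KL}(N_j\|p_t)\big]\le\eta\,\mathbb E\Big[F(x^*)-F(x_t)-\frac{\operatorname{tr}(H\Sigma_t)}{16}+\frac{\operatorname{tr}(HC_j)}4+\frac1T\Big].
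$$
We have $\eta n_j(\operatorname{tr}(HC_j)/4+1/T)\le d/4+1\le2d$, and $F(x_t)\ge F(x^*)$. Summing over initial segments of the epoch therefore gives
$$
\mathbb E\operatorname{KL}(N_j\|p_t)\le M_j\quad\text{for each round $t$ of the epoch}, \tag{14}
$$
$$
\eta\sum_{t\in\text{epoch }j}\mathbb E\Big[F(x_t)-F(x^*)+\frac{\operatorname{tr}(H\Sigma_t)}{16}\Big]\le M_j. \tag{15}
$$

**The Restart.** Let $p=\mathcal N(x,\Sigma)$ be the state selected after epoch $j$, and put
$$
\Gamma:=\|\Sigma^{-1/2}(x^*-x)\|^2+\operatorname{tr}(\Sigma^{-1}C_j),\qquad\Lambda:=\ln\det(\Sigma C_j^{-1}).
$$
Then $2\operatorname{KL}(N_j\|p)=\Gamma-d+\Lambda$. Since $C_j/2\preceq C_{j+1}\preceq C_j$,
$$
\operatorname{KL}(N_{j+1}\|p^{(j+1)})\le\tfrac12\big(\tfrac14\Gamma-d+\Lambda+d\ln8\big)\le\tfrac14\operatorname{KL}(N_j\|p)+\tfrac38\Lambda+d .
$$
By (15) and $\operatorname{tr}\Sigma\le1$, we have $\mathbb E\operatorname{tr}(\Sigma C_j^{-1})\le16d+16M_j$. The AM–GM and Jensen inequalities then give
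$$
\mathbb E\Lambda\le d\ln(16+16M_j/d)\le3d+M_j .
$$
Together with (14), this shows that $M_{j+1}\le\frac58M_j+5d$.

For the initial state, $\Gamma\le d/8$ and $\Lambda\le d\ln17$, so $M_0\le3d$. By induction, $M_j\le14d$ for all $j$. Finally, (15) and the convexity of $F$ give
$$
\mathbb E\,\mathcal E(\hat x)=64\,\mathbb E[F(\bar x)-F(x^*)]\le\frac{64\cdot56\,d}{\eta T},
$$
and the theorem follows from (3). ∎

## B Proof of Theorem 4

Fix $\rho\in(0,1]$ and $T\ge\max\{2,(d/\rho)^4\}$. For part (b), take $\rho=1$.

**The Hard Family.** Let $m:=\lceil\frac1{16}\log_2T\rceil$ and $\beta:=3/(4^m-1)$. Draw $J\in\{0,\dots,m-1\}$ with $\mathbb P(J=j)=\beta4^j$. Independently, draw $S$ uniformly from $\{\pm d^{-1/2}\}^d$, and set $X:=2^{-J}S$. Each of the $m$ scales contributes equally to
$$
\mathbb EXX^\top=hI,\qquad h:=m\beta/d .
$$
Let $b:=\rho/(2\sqrt d)$. For $\theta\in[-b,b]^d$, let $Y\in\{\pm1\}$ have conditional mean $\langle\theta,X\rangle$. Then
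$$
\operatorname{Risk}(x)-\operatorname{Risk}(\theta)=h\|x-\theta\|^2 .
$$
The law of $(X,Y)$ has density $1+\langle\theta,YX\rangle\ge1/2$ with respect to its law at $\theta=0$. We write $\mathbb E_0$ for expectation under the latter.

**Lemma 9. [Information in One Message]** *For every $B$-bit encoder and every $\theta\in[-b,b]^d$, the Fisher information matrix of the message has trace at most $C_1h\kappa$, where $C_1:=10^4$.*

**Proof.** Let $N:=2^B$, and let $\psi_i(X,Y)$ be the probability of sending message $i\le N$. Messages with $\mathbb E_0\psi_i=0$ never occur and are omitted. Under $\theta$, message $i$ has probability
$$
\mathbb E_0\psi_i+\langle\theta,\mathbb E_0[YX\psi_i]\rangle\ge\tfrac12\mathbb E_0\psi_i .
$$
The trace is therefore at most $2\sum_iI_i$, where
$$
I_i:=\frac{\|\mathbb E_0[YX\psi_i]\|^2}{\mathbb E_0\psi_i}.
$$
By Cauchy–Schwarz, $\sum_iI_i\le\mathbb E\|X\|^2=dh$. This handles the first term of the minimum in (1).

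For the second term, we show that a message is useful at essentially one scale. Put $q_{ij}:=\mathbb E_0[\psi_i\mid J=j]$. We start with the level-one inequality (see [20]). For a unit vector $y$, the variable $W:=\sqrt d\,\langle y,YS\rangle$ satisfies $\mathbb E_0[e^{sW}\mid J]\le e^{s^2/2}$. If $q_{ij}>0$, Jensen's inequality under the weights $\psi_i/q_{ij}$ gives
$$
\exp\big(s\,\mathbb E_0[W\psi_i\mid J=j]/q_{ij}\big)\le e^{s^2/2}/q_{ij}.
$$
Optimizing over $s>0$ and $y$ yields
$$
\|\mathbb E_0[YS\psi_i\mid J=j]\|\le\sqrt{2/d}\ \phi(q_{ij}),\qquad\text{where }\ \phi(r):=r\sqrt{\ln(e/r)} .
$$
The function $\phi$ is increasing on $[0,1]$, with $\phi(0):=0$. Writing $A_i:=\sum_j4^jq_{ij}$, so that $\mathbb E_0\psi_i=\beta A_i$, we obtain
$$
I_i\le\frac{2\beta}{dA_i}\Big(\sum_j2^j\phi(q_{ij})\Big)^2. \tag{16}
$$

Let $\bar q_i:=\max_jq_{ij}$, and define the real number $j_0$ by $4^{j_0}=A_i/\bar q_i$. Then $q_{ij}\le\bar q_i\min\{1,4^{j_0-j}\}$. Consequently, the ratio of $2^j\phi(q_{ij})$ to $2^{j_0}\phi(\bar q_i)$ is at most $2^{j-j_0}$ for $j\le j_0$. For $j>j_0$, it is at most
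$$
2^{-(j-j_0)}\sqrt{1+(j-j_0)\ln4}\le\sqrt2\cdot2^{-(j-j_0)/2}.
$$
These ratios sum to at most $2+\sqrt2/(1-2^{-1/2})<7$, so (16) gives
$$
I_i\le98\,\frac\beta d\,\bar q_i\ln\frac e{\bar q_i}.
$$

Now $\sum_i\bar q_i\le\sum_{i,j}q_{ij}=m$, and $r\mapsto r\ln(e/r)$ is concave and increasing on $[0,1]$ with maximum $1$. Thus $\sum_i\bar q_i\ln(e/\bar q_i)$ is at most $N$ if $N\le m$, and at most $m\ln(eN/m)$ otherwise. In both cases it is at most
$$
2m\log_2(1+N/m)\le32m\log_2(1+N/\log_2T).
$$
Hence $2\sum_iI_i\le6272\,h\log_2(1+N/\log_2T)$, as required. ∎

**From Information to Error.** We use the multivariate van Trees inequality [10] in the following form. Consider a model on a finite set, with probabilities that are smooth and positive in $\theta\in[-b,b]^d$, whose Fisher information has trace at most $\mathcal I$ everywhere. Let the coordinates of $\theta$ be independent with density $b^{-1}\cos^2(\pi s/(2b))$. Then every estimator satisfies
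$$
\mathbb E\|\hat\theta-\theta\|^2\ge\frac{d^2}{\mathcal I+d\pi^2/b^2}.
$$

Condition on all of the learner's randomness, which is independent of $\theta$ and of the data. Each encoder is then determined by the earlier messages. The set of possible transcripts is finite and does not depend on $\theta$. By the chain rule for Fisher information and Lemma 9, the first $n$ messages have information of trace at most $nC_1h\kappa$. So every estimator $\hat\theta_n$ based on them satisfies
$$
h\,\mathbb E\|\hat\theta_n-\theta\|^2\ge\frac{d^2}{C_1\kappa(n+n_*)},\qquad n_*:=\frac{4\pi^2d^2}{C_1\rho^2h\kappa}. \tag{17}
$$
We have $\kappa\ge1/\log_2T$, $m\ge\frac1{16}\log_2T$ and $\beta\ge\frac34T^{-1/8}$. Hence $h\kappa\ge3T^{-1/8}/(64d)$, and
$$
n_*\le d^3\rho^{-2}T^{1/8}\le T^{7/8}.
$$

**Part (b).** Apply (17) with $n=T$ and $\hat\theta_T=\hat x$. The excess risk, averaged over the prior, is at least $d^2/(2C_1\kappa T)$. It is therefore at least this large for some $\theta$.

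**Part (a).** On $\mathcal K=\mathbb B(D/2)$, define
$$
f_t(x):=\frac1{8\alpha}\Big(Y_t-\frac{2\rho}D\langle X_t,x\rangle\Big)^2 .
$$
The residual lies in $[-2,2]$, where $s\mapsto e^{-s^2/8}$ is concave. The gradient has norm at most $\rho/(\alpha D)\le G$. Thus $f_t$ is admissible.

The comparator $D\theta/(2\rho)$ belongs to $\mathcal K$, and $2\rho x_t/D$ is an estimator of $\theta$ based on $t-1$ messages. Averaging over the prior and using (17),
$$
\mathbb E\operatorname{Reg}_T\ge\frac{d^2}{8\alpha C_1\kappa}\sum_{n=0}^{T-1}\frac1{n+T^{7/8}}\ge\frac{d^2\ln(1+T^{1/8})}{8\alpha C_1\kappa}\ge\frac{d^2\ln T}{64\,\alpha C_1\kappa}.
$$
Again, the same bound holds for some fixed $\theta$. ∎
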